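# Inference for Cluster-Based Graphical Models without a Cluster Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks on many variables are often built by clustering the variables and then testing for edges between cluster averages on the same data. Existing theory justifies this when true clusters exist and are recovered exactly. We remove the cluster model and determine how clustering affects the edge tests, for $n$ Gaussian observations of $d$ variables grouped into $K$ clusters.

First, once the averages are adjusted for within-cluster contrasts, the classical test for a positive edge needs no correction for selection. It is valid in finite samples, conditionally on the clusters, after exact $K$-means, the standard linkage methods, or any other rule satisfying one half of Kleinberg's consistency axiom. This holds for every covariance matrix when $n\ge d$, and for any $d$ when the rule and the precision matrix are confined to a known sparse graph.

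Second, for $n\ge 2d+4$ and under mild conditioning, uncorrected two-sided intervals have average coverage error $O(\sqrt{d\log K/K^3})$. We prove a corresponding bound for the usual cluster-average graph after randomized $K$-means, allowing $d\gg n$.

Third, the threshold $K^3\asymp d\log K$ is sharp. Far below it, $K$-means on independent variables makes almost every edge significantly negative.

## 1 Introduction

A graph with thousands of nodes is hard to estimate and hard to read. In neuroimaging, genomics and finance it is therefore usual to merge similar variables first and to study the graph of the merged variables. The nodes of that graph are then chosen from the data used to test its edges.

Eisenach, Bunea, Ning and Dinicu (2020) asked what this reuse of data does to inference. They worked in the model
$$
\Sigma=A^*C^*A^{*T}+\Gamma^* \tag{1}
$$
of Bunea et al. (2020), where $A^*$ is the membership matrix of a true partition, $C^*$ is a latent covariance matrix and $\Gamma^*$ is diagonal. Under their assumptions the partition is recovered exactly with high probability, so inference can proceed as if it were known.

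That argument gives no information when the clusters are weak or absent. The estimated partition is then chosen among exponentially many candidates, largely by fitting noise. This is the situation we study.

Let $X$ be an $n\times d$ matrix with independent $N(0,\Sigma)$ rows, and let $\Lambda=\Sigma^{-1}$. We do not assume (1). For a partition $G=\{G_1,\dots,G_K\}$ of the variables, let $A$ be its membership matrix, and let $U$ be $A$ with columns scaled to unit length. Two graphs are attached to $G$.

(i) The *cluster-average graph* is given by $\Omega(G)=(U^T\Sigma U)^{-1}$, the precision matrix of the rescaled cluster averages.

(ii) The *adjusted graph* is given by $\Psi(G)=A^T\Lambda A$, the precision matrix of the cluster averages given the within-cluster contrasts. The entry $\Psi_{tk}$ vanishes whenever clusters $t$ and $k$ are conditionally independent given the other variables.

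Under (1), Woodbury's identity gives $\Psi=\{C^*+(A^{*T}\Gamma^{*-1}A^*)^{-1}\}^{-1}$ at the true partition. This is the cluster-average precision matrix of Eisenach et al. when noise variances are constant within clusters. It tends to their latent precision matrix $C^{*-1}$ as the clusters grow.

Our targets are $\Psi(\hat G)$ and $\Omega(\hat G)$ for a partition $\hat G$ computed from $X$. An edge is *positive* if its partial correlation is positive, that is, if its precision entry is negative.

### 1.1 Our Contributions

Throughout, write
$$
\delta=\sqrt{d\log K/K^3}.
$$

**1. Finite-sample inference with no correction for clustering.** Many clustering rules keep their output when similarities between the output clusters are lowered. After any such rule, the classical test for a positive edge of the adjusted graph is valid conditionally on $\hat G$ (Theorem 1). This gives false discovery rate control with no sample splitting, separation condition or asymptotics (Corollary 5).

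**2. Two-sided inference above a cube-root threshold.** The same rules bias all edges in one direction, and the total bias equals the overfitting of the $K$ diagonal entries. It is shared among about $K^2$ edges, so a typical edge is distorted by only $O(\delta)$ (Theorem 2). A different argument gives this rate, up to terms that vanish with $n$, for the statistic of Eisenach et al. after randomized $K$-means, with $d\gg n$ allowed (Theorem 3).

**3. Sharpness.** For $K$-means on independent variables, the edge statistics are asymptotically standard normal if and only if $\delta\to0$. They diverge when $\delta\to\infty$ (Theorem 4).

Most work on inference after clustering concerns clusters of observations and differences of means, where uncorrected tests fail and a conditional law must be computed (Gao, Bien and Witten, 2024; Chen and Witten, 2023; Chen and Gao, 2026). Neufeld, Perry and Witten (2026) give a review. The closest work on groups of variables is by Saha, Witten and Bien (2025). They test whether a group found by thresholding correlations is independent of the rest, and observe that the uncorrected test is conservative. General bounds based on the information used in selection (Russo and Zou, 2016) spread $d\log K$ over $K^2$ edges, which leads to the stronger requirement $K^2\gg d\log K$.

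We borrow several ideas. Conditioning on a line in an exponential family comes from Fithian, Sun and Taylor (2014) and Lee et al. (2016). Hung and Fithian (2019) show that an unadjusted test can remain valid after selecting a winner. Outer consistency is due to Kleinberg (2002) and Ackerman, Ben-David and Loker (2010). Our randomization is the exponential mechanism of McSherry and Talwar (2007), and integration by parts with replicas is standard for spin glasses (Talagrand, 2011).

Section 2 describes the clustering rules, Section 3 the edge statistics, and Section 4 the results. Proofs are in the appendices.

## 2 Background

### 2.1 Notation

Let $W=X^TX$. The columns of $A$ and $U$ are $\mathbf 1_k$ and $u_k$, and $P_G=UU^T$. The $K$-means loss of $G$ is $\operatorname{tr}W-\langle P_G,W\rangle$. A partition is *balanced* if all clusters have size $m=d/K\ge2$. We always take $2\le K\le d$.

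We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The distance $d_{BL}$ between laws is the supremum of differences of expectations over 1-Lipschitz functions bounded by 1. Constants $c,C>0$ are absolute unless stated otherwise.

### 2.2 Outer Consistent Rules

Fix a graph $H$ on the variables. Let $W_H$ be $W$ with its off-diagonal entries outside $H$ set to zero. The main case is the complete graph, for which $W_H=W$. A *rule* is a measurable map $\mathcal G$ from symmetric matrices with positive diagonal to partitions, and $\hat G=\mathcal G(W_H)$.

The rule is *outer consistent* if $\mathcal G(w')=\mathcal G(w)$ whenever $w'$ is obtained from $w$ by lowering entries that join different clusters of $\mathcal G(w)$. With ties broken in a fixed order, this includes two large families.

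- **Optimizers.** Maximize, over a fixed family of partitions, a criterion that is nondecreasing in the within-cluster off-diagonal entries and ignores the between-cluster entries. Examples are $K$-means, $K$-medoids and correlation clustering, with or without size constraints or a penalty on $K$. Passing to $w'$ leaves the winner's value unchanged and raises no other value.
- **Linkage methods.** Use single, complete, average or Ward linkage, stopped at a given height or number of clusters. Passing to $w'$ leaves unchanged every candidate merge inside a final cluster, and makes no other merge more attractive.

Since the diagonal is unchanged, these rules may use covariances or correlations.

### 2.3 Soft-Max Rules

A *soft-max rule* has $R\ge1$ rounds and a parameter $\theta>0$. In round $s$, the earlier draws determine a finite menu of symmetric matrices with $\|B\|_\infty\le1$. One item $B_s$ is drawn with probability
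$$
\pi_s(B\mid W)\propto\exp(\theta\langle B,W\rangle).
$$
The output $\hat G$ is a function of the history $\mathcal H$ of draws.

*Randomized $K$-means* has one round, with menu $\{P_G:G\text{ balanced}\}$. Its expected loss exceeds the minimum over balanced partitions by at most $d\log K/\theta$. The natural scale is
$$
\theta=\lambda\sqrt{m\log K/n}. \tag{2}
$$
By Lemma 8, the excess is then a fraction $O(1/\lambda)$ of what $K$-means gains by fitting pure noise.

A randomized, balanced version of Lloyd's algorithm is also a soft-max rule. Its menu consists of the matrices $(UU_{\rm old}^T+U_{\rm old}U^T)/2$, where $U_{\rm old}$ belongs to the previous partition.

## 3 Estimation of Cluster-Based Graphs

Both procedures below treat the partition as fixed. We then apply them unchanged at $G=\hat G$.

### 3.1 The Adjusted Graph

Under Assumption 1 below, the free entries of $W_H$ have a density
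$$
(\det\Lambda)^{n/2}\,h(w)\exp(-\langle\Lambda,w\rangle/2), \tag{3}
$$
where $h$ does not depend on $\Lambda$. For clusters $t\ne k$ joined by an edge of $H$, put $E=(\mathbf 1_t\mathbf 1_k^T+\mathbf 1_k\mathbf 1_t^T)_H$. Then $\langle\Lambda,E\rangle/2=\Psi_{tk}$. The classical conditional pivot for this parameter is
$$
F_{tk}(\psi)=\frac{\int_{-\infty}^0h(W_H+xE)e^{-\psi x}\,dx}{\int_{-\infty}^{\infty}h(W_H+xE)e^{-\psi x}\,dx}.
$$
It is nondecreasing in $\psi$. The $p$-value for a positive edge is $1-F_{tk}(0)$, and the two-sided interval is
$$
I_{tk}=\{\psi:\alpha/2\le F_{tk}(\psi)\le1-\alpha/2\}.
$$

For chordal $H$, such as a band, $h$ is an explicit product of determinants (Dawid and Lauritzen, 1993). For complete $H$, $h(w)\propto(\det w)^{N/2}$ on the positive definite cone, where $N=n-d-1$. In that case $1-F_{tk}(0)$ is the upper-tail Student $p$-value, with $n-d+1$ degrees of freedom, of
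$$
\tilde T_{tk}=\frac{\sqrt{n-d+1}\;r_{tk}}{\sqrt{1-r_{tk}^2}},\qquad r_{tk}=-\frac{M_{tk}}{\sqrt{M_{tt}M_{kk}}},\qquad M=A^TW^{-1}A.
$$
This is the usual test in the regression of one average on the other averages and the within-cluster contrasts.

### 3.2 The Cluster-Average Graph

For $K\le n$, let $\hat S=U^TWU/n$, $\hat\Omega=\hat S^{-1}$, and
$$
\hat T_{tk}=\frac{\sqrt n\,(\hat\Omega_{tk}-\Omega_{tk})}{(\hat\Omega_{tt}\hat\Omega_{kk}+\hat\Omega_{tk}^2)^{1/2}}.
$$
This is the cluster-average statistic of Eisenach et al. with both tuning parameters set to zero.

## 4 Main Theoretical Results

### 4.1 Assumptions

Each result states which of the following it uses.

**Assumption 1.** $\Lambda_{ab}=0$ whenever $a\ne b$ are not adjacent in $H$. The variables can be ordered so that each has fewer than $n$ earlier neighbors in $H$.

**Assumption 2.** $\hat G$ has $K$ clusters. For some nonrandom $v,\kappa>0$, the matrix $\Psi(\hat G)^{-1}$ almost surely has eigenvalues at least $v$ and diagonal entries at most $\kappa v$.

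**Assumption 3.** $\|\Sigma\|_\infty\le L$, the partition $\hat G$ is balanced, and $\|\Omega(\hat G)\|_\infty\le L$.

For complete $H$, Assumption 1 says only that $n\ge d$. For a lattice or a band it places no limit on $d$.

Assumption 2 is a scale-free form of the covariance assumption of Eisenach et al. It holds with bounded $\kappa$ if $\Sigma$ is well conditioned and cluster sizes are of order $d/K$.

The last part of Assumption 3 holds for every balanced partition if $\Sigma$ is diagonally dominant with margin $1/L$, because $U^T\Sigma U$ inherits the margin. No assumption requires clusters to exist.

### 4.2 Results for the Adjusted Graph

For fixed $G,t,k$, let $\ell$ be the random line $\{W_H+xE:x\in\mathbb R\}$, and let $q_{tk}=\mathbb P(\hat G=G\mid\ell)$.

**Theorem 1.** *Let the rule be outer consistent and let Assumption 1 hold. Fix $G$ with $\mathbb P(\hat G=G)>0$, and clusters $t\ne k$ joined in $H$. Given $\hat G=G$ and $\ell$, the pivot $F_{tk}(\Psi_{tk})$ is uniform on $[0,q_{tk}]$. Hence, for all $\psi\le\Psi_{tk}(G)$ and $\alpha\in(0,1)$,*
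$$
\mathbb P\big(1-F_{tk}(\psi)\le\alpha\ \big|\ \hat G=G\big)\le\alpha.
$$

Thus clustering cannot inflate the rate of false positive edges. The number $1-q_{tk}$ is the total variation distance between the conditional and nominal laws of the pivot.

The ratio $F_{tk}/q_{tk}$ is an exact two-sided pivot. It can be computed by bisection along $\ell$, calling the rule as a black box. The next theorem shows when this correction is negligible. In it, all quantities are evaluated at $G=\hat G$.

**Theorem 2.** *Let $H$ be complete, let $n\ge2d+4$, and let the rule be outer consistent with at most $K$ clusters. Put $\omega_{tk}=(\Psi_{tt}\Psi_{kk}-\Psi_{tk}^2)/\sqrt{\Psi_{tt}\Psi_{kk}}$. For every positive definite $\Sigma$,*
$$
\mathbb E\sum_{t\ne k}\omega_{tk}(1-q_{tk})\le C\sqrt{d\log K}\,\big(\mathbb E\|\Psi\|_F^2\big)^{1/2}. \tag{4}
$$
*If Assumption 2 also holds, then for every $\alpha\in(0,1)$,*
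$$
\mathbb E\,\frac1{K(K-1)}\sum_{t\ne k}\Big|\mathbb P(\Psi_{tk}\in I_{tk}\mid\hat G)-(1-\alpha)\Big|\le C\kappa\delta. \tag{5}
$$

### 4.3 Results for the Cluster-Average Graph

When $d>n$, the matrix $W$ is singular and cannot in general be moved along $\ell$. Soft-max rules admit a different argument.

**Theorem 3.** *Consider a soft-max rule under Assumption 3, with $K\le n$. There are constants $c_L,C_L$, depending only on $L$, such that if $(R+\log d)\theta\le c_L$, then for every history $\mathcal H$ and every node $t$,*
$$
\frac1{K-1}\sum_{k\ne t}d_{BL}\Big(\mathcal L(\hat T_{tk}\mid\mathcal H),N(0,1)\Big)\le C_L\Big(\frac{R\theta\sqrt n}{K}+R\theta+\sqrt{\frac Kn}\Big).
$$

With the choice (2), the first term equals $R\lambda\delta$. Suppose that $R$ and $L$ are bounded, that $\delta\to0$, and that
$$
K=o(n),\qquad m\log K\,\log^2d=o(n). \tag{6}
$$
Then $\lambda$ can tend to infinity slowly while the bound tends to zero. The randomization has a vanishing relative cost, and the whole sample serves both for clustering and for inference. Condition (6) allows $d$ up to $n^{2-\varepsilon}$.

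### 4.4 Sharpness of the Threshold

**Theorem 4.** *Let $\Sigma=I$ and $n\to\infty$, with $d$ and $K$ depending on $n$. Consider either of the following.*

*(a) $\hat G$ minimizes the $K$-means loss over balanced partitions, $n\ge2d+4$, and $T=\tilde T_{tk}$.*

*(b) $\hat G$ is randomized $K$-means with parameter (2), for a fixed and sufficiently large $\lambda$, condition (6) holds, and $T=-\hat T_{tk}$.*

*The law of $T$ given $\hat G=G$ is the same for all balanced $G$ and all $t\ne k$. It converges to $N(0,1)$ if and only if $K^3/(d\log K)\to\infty$. If $K^3/(d\log K)\to0$, then $T\to-\infty$ in probability.*

In the last regime the true graph is empty, yet two-sided tests at any fixed level report a fraction $1-o(1)$ of all pairs as negative edges. Increasing $n$ does not remove the effect. Part (b) locates the threshold for all $d\le n^{3/2-\varepsilon}$.

### 4.5 Application to Post-Clustering FDR Control

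**Corollary 5.** *Under the conditions of Theorem 1, apply the procedure of Benjamini and Yekutieli (2001) at level $\alpha$ to the $p$-values $1-F_{tk}(0)$, $t<k$. Conditionally on $\hat G$, the expected proportion of reported edges that are not positive edges of $\Psi(\hat G)$ is at most $\alpha$.*

Indeed, the null $p$-values are conditionally valid by Theorem 1, and that procedure allows arbitrary dependence. There is no remainder term, and $K$ may be chosen by the rule.

**Remark (Scope).** The finite-sample results concern $\Psi$, and we do not claim them for $\Omega$. Theorems 2 and 3 control averages over edges, not simultaneous coverage. We do not cover deterministic Lloyd iterations, or the PECOK algorithm used by Eisenach et al. The threshold for the exact $K$-means minimizer when $d>n$ remains open.

## Appendix A. Proofs for the Adjusted Graph

The standard facts (F1)–(F5) and Lemmas 7 and 8 are in Appendix D.

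### A.1 Proof of Theorem 1

We first verify (3). Take $\Sigma=I$ and reveal the columns of $X$ in the order of Assumption 1. The earlier neighbors of a column are almost surely linearly independent and span a proper subspace of $\mathbb R^n$. So, given the earlier columns, its inner products with these neighbors and its squared norm have a joint density.

Hence $W_H$ has a density, which we write as $h(w)e^{-\operatorname{tr}w/2}$. We take $h=0$ unless $w_{ab}^2\le w_{aa}w_{bb}$ for all $a,b$. For $\Lambda$ supported on $H$, the likelihood ratio against $\Sigma=I$ is $(\det\Lambda)^{n/2}\exp(-\langle\Lambda-I,W_H\rangle/2)$. This gives (3).

By Fubini's theorem, given $\ell=\{w+xE\}$, the position $x$ of $W_H$ has density proportional to $h(w+xE)e^{-\Psi_{tk}x}$, with bounded support. The pivot $F=F_{tk}(\Psi_{tk})$ is the corresponding distribution function at the observed position. It is therefore uniform given $\ell$.

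Decreasing $x$ lowers only entries that join $G_t$ to $G_k$. By outer consistency, the set $\{x:\mathcal G(w+xE)=G\}$ is empty, a left half-line, or the whole line. Thus $\{\hat G=G\}=\{F\le q_{tk}\}$ up to a null set, which proves the first claim. The second follows from $F_{tk}(\psi)\le F$. ∎

### A.2 Proof of Theorem 2

Let $\hat\Lambda=NW^{-1}$, which is unbiased for $\Lambda$, and let $\hat\Psi=A^T\hat\Lambda A$. Note that $N\ge n/2$.

*Step 1: the bias of an edge controls its distortion.* Fix $G,t,k$, and let $V$ be the inverse of the $\{t,k\}$ block of $M$. The matrix determinant lemma gives
$$
\det(W+xE)\propto\varsigma^2-(V_{12}+x)^2,\qquad \varsigma=\varsigma_{tk}=\sqrt{V_{11}V_{22}}.
$$
So $\ell$ meets the positive definite cone in an interval $(x_-,x_+)$ of length $2\varsigma$. In particular $\varsigma$ is a function of $\ell$.

The conditional density on this interval is
$$
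f(x)\propto\{(x-x_-)(x_+-x)\}^{N/2}e^{-\Psi_{tk}x}.
$$
It vanishes at both ends. Differentiating $\log\det$ shows that $(\log f)'$ is the value of $\hat\Psi_{tk}-\Psi_{tk}$ at $x$. Also,
$$
-(\log f)''=\frac N2\{(x-x_-)^{-2}+(x_+-x)^{-2}\}\ge\frac N{\varsigma^2}.
$$
Comparison with a Gaussian centered at the mode gives $\max f\ge\sqrt{N/2\pi}/\varsigma$.

Let $x_p$ be the $p$-quantile of $f$. The map $p\mapsto f(x_p)$ has the decreasing derivative $(\log f)'(x_p)$, so it is concave. It is also nonnegative, and hence $f(x_p)\ge p(1-p)\max f$. With $q=q_{tk}$, the proof of Theorem 1 now gives
$$
\mathbb E\big[(\hat\Psi_{tk}-\Psi_{tk})1\{\hat G=G\}\mid\ell\big]=\int_{x_-}^{x_q}f'=f(x_q)\ge\sqrt{\frac N{2\pi}}\,\frac{q(1-q)}{\varsigma}.
$$
Since $q$ is the conditional probability of $\hat G=G$, taking expectations yields
$$
\mathbb E\Big[\frac{1-q_{tk}}{\varsigma_{tk}}1\{\hat G=G\}\Big]\le\sqrt{\frac{2\pi}N}\;\mathbb E\big[(\hat\Psi_{tk}-\Psi_{tk})1\{\hat G=G\}\big]. \tag{7}
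$$

*Step 2: the total bias.* The sum of all entries of $\hat\Psi-\Psi$ is $\mathbf 1^T(\hat\Lambda-\Lambda)\mathbf 1$. This does not depend on the partition and has mean zero. Therefore, at $G=\hat G$,
$$
\mathbb E\sum_{t\ne k}(\hat\Psi_{tk}-\Psi_{tk})=\mathbb E\operatorname{tr}(\Psi-\hat\Psi). \tag{8}
$$
Sum (7) over $G,t,k$ and apply Lemma 7. This gives
$$
\mathbb E\sum_{t\ne k}\frac{1-q_{tk}}{\varsigma_{tk}}\le\frac Cn\sqrt{d\log K}\,(\mathbb E\|\Psi\|_F^2)^{1/2}.
$$

*Step 3: the weights.* By (F1), $W\preceq9n\Sigma$ outside an event of probability $e^{-n/2}$. When this holds, $M\succeq\Psi/(9n)$. So $V\preceq9nV^0$, where $V^0$ is the inverse of the $\{t,k\}$ block of $\Psi$. Since $(V^0_{11}V^0_{22})^{1/2}=1/\omega_{tk}$, we get $\omega_{tk}\le9n/\varsigma_{tk}$.

On the exceptional event, use $\sum_{t\ne k}\omega_{tk}\le K^{3/2}\|\Psi\|_F$ and the Cauchy–Schwarz inequality. As $K^{3/2}e^{-n/4}\le C$, this proves (4).

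Finally, $V^0$ is dominated by the $\{t,k\}$ block of $\Psi^{-1}$. Assumption 2 therefore gives $\omega_{tk}\ge1/(\kappa v)$ and $\|\Psi\|_F\le\sqrt K/v$. Hence
$$
\mathbb E\,\frac1{K(K-1)}\sum_{t\ne k}(1-q_{tk})\le C\kappa\delta. \tag{9}
$$
By Theorem 1, each term in (5) is at most $\mathbb E(1-q_{tk}\mid\hat G)$. ∎

## Appendix B. Proofs for the Cluster-Average Graph

In this appendix constants may depend on $L$. Let $\phi_\Sigma$ be the density of $X$. Let $\mathcal D_j$ be the set of laws with density proportional to
$$
e^{-\mathcal V(X)}=\phi_\Sigma(X)\prod_{s\le j}\pi_s(B_s\mid W),
$$
for any $j$ menus and any items $B_s$ in them. The law of $X$ given $\mathcal H$ belongs to $\mathcal D_R$.

Under a law in $\mathcal D_j$, let $B_s'$ be a fresh draw from $\pi_s(\cdot\mid W)$. The law of $X$ given $B_s'$ then belongs to $\mathcal D_{j+1}$. Moreover,
$$
\nabla\mathcal V=X\Lambda-2\theta\sum_{s\le j}X\,\mathbb E(B_s-B_s'\mid X). \tag{10}
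$$

### B.1 Key Lemma

**Lemma 6.** *Let $\|\Sigma\|_\infty\le L$, let $J=R+1+\lceil\log_2d\rceil$, and suppose $8JL\theta\le1$.*

*(a) Every law in $\mathcal D_j$ with $j\le J$ has $\nabla^2\mathcal V\succeq I/(2L)$. It also satisfies $\mathbb EW\preceq2LnI$ and $\operatorname{Var}(a^TWb)\le Cn\|a\|^2\|b\|^2$ for all vectors $a,b$.*

*(b) Every law in $\mathcal D_{R+1}$ has $\|\mathbb EW\|_\infty\le4Ln$.*

*(c) Every law in $\mathcal D_R$ has $\|\mathbb EW/n-\Sigma\|_\infty\le16L^2R\theta$.*

*Proof.* Since $B-B_s+2I\succeq0$, the function
$$
-\log\pi_s(B_s\mid W)+2\theta\|X\|_F^2=\log\sum_B\exp\big(\theta\langle B-B_s+2I,X^TX\rangle\big)
$$
is convex in $X$. Hence $\nabla^2\mathcal V\succeq(1/L-4j\theta)I\succeq I/(2L)$.

The density is even, so $\mathbb EX=0$. Applying (F2) to each coordinate of $Xa$ gives $\mathbb E\|Xa\|^2\le2Ln\|a\|^2$. Applying it to $a^TWb$, whose gradient is $X(ab^T+ba^T)$, completes (a).

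Integration by parts gives $\mathbb E\,X^T\nabla\mathcal V=nI$. By (10),
$$
\mathbb EW=n\Sigma+2\theta\sum_{s\le j}\mathbb E\big[\mathbb E(W\mid B_s')(B_s-B_s')\big]\Sigma.
$$
Put $\beta_j=\sup_{\mathcal D_j}\|\mathbb EW\|_\infty/n$. For $j<J$, every law in $\mathcal D_j$ therefore satisfies
$$
\|\mathbb EW/n-\Sigma\|_\infty\le4jL\theta\,\beta_{j+1}. \tag{11}
$$
Thus $\beta_j\le L+\beta_{j+1}/2$. Part (a) gives $\beta_J\le2L\sqrt d$. Iterating downward gives $\beta_{R+1}\le4L$, which is (b). Then (11) with $j=R$ gives (c). ∎

### B.2 Proof of Theorem 3

All expectations are conditional on $\mathcal H$, so the partition is fixed. Let $\epsilon$ be the sum of the three terms in the claimed bound. Write $\operatorname{ave}$ for the average over $k\ne t$. For a balanced partition, $\|U^TDU\|_\infty\le\|D\|_\infty$ for every matrix $D$.

Define
$$
S=U^T\Sigma U,\qquad a_k=U\Omega e_k,\qquad \xi_k=\frac{a_t^T(W-n\Sigma)a_k}{\sqrt n},\qquad \sigma_k^2=\Omega_{tt}\Omega_{kk}+\Omega_{tk}^2.
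$$
Then $a_t^T\Sigma a_k=\Omega_{tk}$, $\|a_k\|\le L$, and $c\le\sigma_k\le C$.

*Step 1: normal approximation of $\xi_k$.* Let $f$ and $f'$ be bounded. Integrate by parts along the vector field $f(\xi_k)\,Xa_k(\Sigma a_t)^T$ and use (10). This gives
$$
\mathbb E[\xi_kf(\xi_k)]=\mathbb E[\tau_kf'(\xi_k)]+\frac{2\theta}{\sqrt n}\sum_{s\le R}\mathbb E[f(\xi_k)\eta_{sk}], \tag{12}
$$
where
$$
\tau_k=\frac{\Omega_{tt}\,a_k^TWa_k+\Omega_{tk}\,a_t^TWa_k}{n},\qquad \eta_{sk}=a_t^T\Sigma(B_s-B_s')Wa_k.
$$
Lemma 6(a) and (c) give $\mathbb E|\tau_k-\sigma_k^2|\le C(n^{-1/2}+R\theta)$.

Given $B_s'$, the variance of $\eta_{sk}$ is at most $Cn$. Its conditional mean is entry $(t,k)$ of
$$
\Omega U^T\Sigma(B_s-B_s')\,\mathbb E(W\mid B_s')\,U\Omega.
$$
By Lemma 6(b), this matrix has absolute row sums at most $Cn$. Hence $\operatorname{ave}\mathbb E|\eta_{sk}|\le C(n/K+\sqrt n)$. Now (12) and (F5) give
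$$
\operatorname{ave}\,d_{BL}\big(\mathcal L(\xi_k/\sigma_k),N(0,1)\big)\le C\epsilon. \tag{13}
$$

*Step 2: linearization.* Put $\tilde S=\mathbb E\hat S$, $\tilde\Omega=\tilde S^{-1}$ and $\Delta=\hat S-\tilde S$. For small $c_L$, Lemma 6(c) and a Neumann series give
$$
\|\tilde S-S\|_\infty+\|\tilde\Omega-\Omega\|_\infty\le CR\theta,\qquad \|\tilde\Omega\|_\infty\le2L. \tag{14}
$$

For a unit vector $z$, the function $\|XUz\|$ is 1-Lipschitz in $X$ and has mean at most $\sqrt{2Ln}$. By (F3), for $x\ge1$ we have $|z^T\Delta z|\le C(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. A union bound over a $1/4$-net of size $9^K$ yields $\mathbb E\|\Delta\|^2\le CK/n$.

So the event $\mathcal E=\{\|\Delta\|\le1/(4L)\}$ fails with probability at most $CK/n$. On $\mathcal E$,
$$
\hat\Omega=\tilde\Omega-\tilde\Omega\Delta\tilde\Omega+\mathcal R,\qquad \|\mathcal R\|\le C\|\Delta\|^2. \tag{15}
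$$
Thus $\sqrt n(\hat\Omega_{tk}-\Omega_{tk})+\xi_k$ is $\sqrt n$ times entry $(t,k)$ of
$$
\{\tilde\Omega-\Omega+\Omega(\tilde S-S)\Omega\}+\{\Omega\Delta\Omega-\tilde\Omega\Delta\tilde\Omega\}+\mathcal R.
$$
We bound the three terms in turn.

- The first has absolute row sums at most $CR\theta$, by (14).
- The entries of the second are centered, with standard deviation at most $CR\theta/\sqrt n$, by (14) and Lemma 6(a).
- The third satisfies $\operatorname{ave}|\mathcal R_{tk}|\le C\|\Delta\|^2/\sqrt K$.

Together these give
$$
\operatorname{ave}\,\mathbb E\big[|\sqrt n(\hat\Omega_{tk}-\Omega_{tk})+\xi_k|\,1_{\mathcal E}\big]\le C\epsilon.
$$

*Step 3: studentization.* On $\mathcal E$, the denominator of $\hat T_{tk}$ is at least $c$ and lies within $C(\|\Delta\|+R\theta)$ of $\sigma_k$. Also $(\mathbb E\xi_k^2)^{1/2}\le|\mathbb E\xi_k|+C$, and $\operatorname{ave}|\mathbb E\xi_k|\le C\epsilon$ by (14). The Cauchy–Schwarz inequality then gives
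$$
\operatorname{ave}\,\mathbb E\big[|\hat T_{tk}+\xi_k/\sigma_k|\,1_{\mathcal E}\big]\le C\epsilon.
$$
Combine this with (13), the bound on $\mathbb P(\mathcal E^c)$, and the symmetry of the normal law. ∎

## Appendix C. Proof of Theorem 4

Permutations of the variables preserve the law of $X$. They act transitively on balanced partitions with two marked clusters. Both rules are equivariant, since ties in (a) have probability zero.

Hence the conditional law of $T$ does not depend on $G,t,k$. For the same reason, every permutation-invariant function of $W$ is independent of $\hat G$. If $\delta\to0$, normality follows from (9) in case (a) and from Theorem 3 in case (b). It remains to prove necessity and divergence.

### C.1 Exact $K$-Means

*Step 1: overfitting of the diagonal.* We show that, for large $n$,
$$
\mathbb E\langle P_{\hat G},I-\hat\Lambda\rangle\asymp K\sqrt{m\log K/n}. \tag{16}
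$$
The upper bound is Lemma 7. For the lower bound, fix $\gamma>0$ and set
$$
\pi_G\propto e^{\gamma\langle P_G,W\rangle},\qquad \bar P=\sum_G\pi_GP_G,\qquad \nu=\sum_G\pi_G\|P_G-\bar P\|_F^2.
$$
The Wishart density, extended by zero, is $C^1$ and has score $(\hat\Lambda-I)/2$. The divergence of $\bar P$ with respect to $W$ is $\gamma\nu$. Integration by parts gives
$$
\mathbb E\langle\bar P,I-\hat\Lambda\rangle=2\gamma\,\mathbb E\nu.
$$

The divergence of $X\bar P$ with respect to $X$ is
$$
nK+2\gamma\sum_G\pi_G\|X(P_G-\bar P)\|_F^2\le nK+2\gamma\|X\|^2\nu.
$$
Apply Gaussian integration by parts to $\chi X\bar P$, where $\chi=\min\{1,(4-\|X\|/\sqrt n)_+\}$. The terms containing $\nabla\chi$ or $1-\chi$ vanish unless $\|X\|\ge3\sqrt n$. By (F1) they total at most $CKne^{-n/4}$. Therefore
$$
\mathbb E\langle\bar P,W\rangle-nK\le16n\,\mathbb E\langle\bar P,I-\hat\Lambda\rangle+CKne^{-n/4}.
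$$
Let $\gamma\to\infty$, so that $\bar P\to P_{\hat G}$ almost surely. Dominated convergence and Lemma 8 give (16).

Put $\zeta=\sqrt n\,u_t^T\hat\Lambda u_k$. By (8), (16) and symmetry,
$$
\mathbb E(\zeta\mid\hat G=G)\asymp\sqrt{m\log K}/K=\delta. \tag{17}
$$

*Step 2: the bias is evenly spread.* Up to a null set, $\{\hat G=G\}$ is an open convex set of matrices $W$. The Hessian of the negative log Wishart density is the map $D\mapsto\frac N2W^{-1}DW^{-1}$. For unit vectors $a,b$, (F2) therefore gives
$$
\operatorname{Var}(a^T\hat\Lambda b\mid\hat G=G)\le\frac1N\mathbb E\big[a^T\hat\Lambda a\;b^T\hat\Lambda b+(a^T\hat\Lambda b)^2\,\big|\,\hat G=G\big]\le\frac2N\mathbb E\|\hat\Lambda\|^2\le\frac Cn. \tag{18}
$$
For the last step, (F1) gives $\|\hat\Lambda\|\le25$ outside an event of probability $e^{-cn}$. On that event use $\|\hat\Lambda\|\le\operatorname{tr}\hat\Lambda$, the Cauchy–Schwarz inequality, and the bounded fourth moment of $\hat\Lambda_{11}\sim N/\chi^2_{N+2}$.

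*Step 3: conclusion.* If $\delta\to\infty$, then $\zeta\to\infty$ in probability by (17) and (18). When $\zeta>0$ and $\|\hat\Lambda\|\le25$, we have $T\le-c\zeta$. Hence $T\to-\infty$.

Now suppose that $T$ converges to $N(0,1)$. Then $\delta$ is bounded, and
$$
\frac{m\log K}n\le\min\Big\{\frac{\delta^2K^2}n,\frac{\log K}K\Big\}\to0.
$$
By (16), (18) and symmetry, $u_t^T\hat\Lambda u_t\to1$ in probability, and likewise for $k$. So $T=-\sqrt{(n-d+1)/n}\,\zeta+o_P(1)$. The variables $\zeta$ are bounded in $L^2$, so their means must tend to zero. By (17), $\delta\to0$. ∎

### C.2 Randomized $K$-Means

We use the notation of Appendix B. By symmetry, $\tilde S$ is a combination of $I$ and $\mathbf 1\mathbf 1^T$. Also $\mathbf 1^T\tilde S\mathbf 1=\mathbb E(\mathbf 1^TW\mathbf 1)/(nm)=K$. So, for some $\rho$,
$$
\tilde S=(1+\rho)I-\frac\rho K\mathbf 1\mathbf 1^T,\qquad \tilde\Omega_{tk}=\frac{\rho}{(1+\rho)K}.
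$$
Lemma 8 and the excess loss bound of Section 2.3 give
$$
n(K-1)\rho=\mathbb E\langle P_{\hat G},W\rangle-nK\ge(c-1/\lambda)K\sqrt{nm\log K}.
$$
By (14), $\rho\le C\theta$. Hence $\sqrt n\,\tilde\Omega_{tk}\asymp\delta$ for fixed large $\lambda$.

By symmetry, the averaged bound on $\mathcal R$ holds for each edge. So (15) gives
$$
\sqrt n\,\hat\Omega_{tk}=\sqrt n\,\tilde\Omega_{tk}+\zeta'+o_P(1),
$$
where $\zeta'$ is centered with bounded variance. The denominator of $\hat T_{tk}$ tends to one in probability. Divergence and necessity follow as in Step 3 above. ∎

## Appendix D. Auxiliary Results

We use the following standard facts.

**(F1)** The singular values of a standard Gaussian $n\times d$ matrix, $n\ge d$, satisfy each of $\sigma_{\max}\le\sqrt n+\sqrt d+x$ and $\sigma_{\min}\ge\sqrt n-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** For a density proportional to $e^{-\mathcal V}$ on an open convex set, with $\nabla^2\mathcal V\succ0$, every smooth square-integrable $g$ satisfies $\operatorname{Var}g\le\mathbb E\langle\nabla g,(\nabla^2\mathcal V)^{-1}\nabla g\rangle$ (Brascamp and Lieb, 1976).

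**(F3)** If $\nabla^2\mathcal V\succeq aI$ on the whole space and $g$ is 1-Lipschitz, then $\mathbb P(|g-\mathbb Eg|>x)\le2e^{-ax^2/2}$ (Ledoux, 2001).

**(F4)** If $z$ is standard Gaussian and $y_1,\dots,y_j$ are at mutual distance at least $b$, then $\mathbb E\max_i\langle z,y_i\rangle\ge cb\sqrt{\log j}$ (Sudakov's inequality).

**(F5)** For continuous $\varphi$ with $|\varphi|\le1$, the equation $f'(x)-xf(x)=\varphi(x)-\mathbb E\varphi(N(0,1))$ has a solution with $|f|,|f'|\le4$ (Stein, 1986).

**Lemma 7.** *Let $n\ge2d+4$. For any $\Sigma$ and any random partition with at most $K$ clusters,*
$$
\mathbb E\operatorname{tr}(\Psi-\hat\Psi)\le C\sqrt{d\log K/n}\,(\mathbb E\|\Psi\|_F^2)^{1/2}.
$$

*Proof.* Let $Y=X\Lambda^{1/2}$, $Q=N(Y^TY)^{-1}$ and $D_G=\Lambda^{1/2}AA^T\Lambda^{1/2}\succeq0$. Then $\operatorname{tr}(\Psi-\hat\Psi)=\langle D_G,I-Q\rangle$ and $\|D_G\|_F=\|\Psi(G)\|_F$.

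Put $g(x)=N/\max(x^2,n/25)$ and $\tilde Q=g((Y^TY)^{1/2})\preceq Q$. The function $g$ is even and $(C/\sqrt n)$-Lipschitz. A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to the symmetric dilation of $Y$ shows that $Y\mapsto\tilde Q$ is $(C/\sqrt n)$-Lipschitz.

By rotation invariance, $\mathbb E\tilde Q=aI$ for a scalar $a$. By (F1), $\mathbb P(\tilde Q\ne Q)\le e^{-cn}$. Since $\mathbb EQ=I$ and $\mathbb EQ_{11}^2=N/(N-2)$, we have $0\le1-a\le Ce^{-cn}$.

Set $Z_G=\langle D_G,aI-\tilde Q\rangle/\|D_G\|_F$. Then
$$
\langle D_G,I-Q\rangle\le\|D_G\|_F\{Z_G+(1-a)\sqrt d\}.
$$
By (F3), each $Z_G$ is centered and sub-Gaussian with variance parameter $C/n$. There are at most $K^d$ partitions, so $\mathbb E\max_GZ_G^2\le Cd\log K/n$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 8.** *If $\Sigma=I$ and $K\le n$, then*
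$$
\mathbb E\max_{G\text{ balanced}}\langle P_G,W\rangle\ge nK+cK\sqrt{nm\log K}.
$$

*Proof.* Give each cluster $m_0=\lfloor m/2\rfloor$ fixed columns, with sum $y_k$. Divide the other columns into $m-m_0$ batches of size $K$. Within a batch, assign each column $x$ in turn to the cluster that maximizes $\langle x,y_k\rangle$, among those not yet served in that batch.

Let $z_{ki}$ be the column that cluster $k$ receives from batch $i$. For the resulting partition,
$$
m\langle P_G,W\rangle=\sum_k\|y_k\|^2+\sum_{k,i}\|z_{ki}\|^2+\sum_k\sum_{i\ne i'}\langle z_{ki},z_{ki'}\rangle+2\sum_{k,i}\langle y_k,z_{ki}\rangle.
$$
The first two sums have total mean $nd$. Given the $y_k$, the batches are independent and identically distributed, so the third sum has nonnegative mean.

Let $b=\min_{k\ne l}\|y_k-y_l\|$. Each column is independent of the $y_k$ and of the set of clusters available to it. By (F4), the last term therefore has mean at least
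$$
c(m-m_0)\,\mathbb Eb\,\sum_{j\le K}\sqrt{\log j}.
$$
Finally, $\mathbb P(\chi_n^2\le n/100)\le6^{-n}$. A union bound over at most $n^2/2$ pairs gives $\mathbb Eb\ge c\sqrt{nm}$. Dividing by $m$ proves the lemma. ∎
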